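\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\tA}{\widetilde{A}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{Multi-Agent Thompson Sampling without a Coordinator: The Price of Local Communication on Every Coordination Graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-agent multi-armed bandit, each local reward depends on a small group of agents, yet the best action of an agent can depend on rewards anywhere in the system. Multi-agent Thompson sampling (MATS) resolves this by optimizing over the whole coordination graph between any two pulls. We ask how much reward is lost when information only travels between neighbours, one hop per pull. The answer is governed by one graph quantity: the number of groups that must be cut to form clusters of radius $r$, summed over all $r$ below the horizon $T$. For every prior, a relayed version of MATS pays a constant multiple of this quantity on top of the usual $\sqrt T$ term, and so does a prior-free variant. With $m$ agents, the price is $O(\log m)$ per group, whatever the diameter. Conversely, on every graph with groups of bounded size, every policy pays this quantity in the worst case: up to a constant when agents have $T^{\Omega(1)}$ actions, and up to a factor $O(\sqrt{\log T})$ when they have two. For two actions and long horizons, the price per group is $\Theta(\log m)$ on chains, grids and expanders, and $\Theta(1)$ on complete binary trees. The general lower bound rests on a sharp inequality that turns local agreement into a choice of nearby leaders.
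\end{abstract}

\section*{Introduction}

Turbines in a wind farm and signals in a road network each affect only their surroundings, but are judged by the output of the whole system. A coordination graph describes such a task by splitting the team reward into local rewards of small groups of agents \cite{guestrin}. When these rewards are unknown, the team faces a multi-agent multi-armed bandit \cite{stranders,mauce}.

Verstraeten et al.\ \cite{mats} introduced multi-agent Thompson sampling (MATS) for this problem. With $\rho$ groups, $\tA$ local arms and $\sigma$-subgaussian noise, they bound its Bayesian regret by $O(\sigma\sqrt{\tA\rho T\log(\tA T)})$. Before each pull, MATS samples all local means and maximizes their sum by variable elimination. Information therefore has to cross the entire graph within a single time step.

In this work, we study what happens when communication follows the same neighbourhood structure as the rewards, and a message advances one hop per time step. For example, take a row of turbines in which each adjacent pair should rotate either in the same direction or in opposite directions. Each pair soon finds out which case applies to it. However, the correct relative orientation of the first and last turbine depends on every pair in between. Waiting for that information costs each turbine an amount proportional to the length of the row. Cutting the row into fixed pieces instead loses reward at the seams forever.

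We propose \emph{relayed MATS}, in which agents follow leaders whose reach doubles from one epoch to the next. Its regret consists of a statistical term, the cost of trying each local arm once, and a constant multiple of a graph quantity $\Lambda(T)$ (Theorem~\ref{thm:bayes}). On every graph with $m$ agents, $\Lambda(T)\le\rho(1+2\log m)$. We need no acyclicity, no decay of correlations and no independence in the prior. We also give a variant that needs no prior (Theorem~\ref{thm:freq}).

We then prove that $\Lambda(T)$ is unavoidable on each individual graph (Theorem~\ref{thm:lower}). On all graphs of bounded degree and group size, this determines the minimax regret up to a factor $O(\sqrt{\log\log m})$ for unit noise and a fixed number of actions. For noiseless rewards and $T^{\Omega(1)}$ actions, it does so up to a constant (Corollary~\ref{cor:minimax}). Finally, we obtain the exact order for two actions on chains, grids, expanders and complete binary trees, at every noise level and horizon (Corollary~\ref{cor:examples}).

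\section*{Problem statement}

We use the setting and notation of \cite{mats}. Logarithms are natural.

\begin{definition}
A multi-agent multi-armed bandit (MAMAB) has a set $\D$ of $m$ agents with finite action sets $\A_i$, and $\rho$ groups $\D^e\subseteq\D$. The local arms of group $e$ form the set $\A^e=\prod_{i\in\D^e}\A_i$, and $\tA=\sum_e|\A^e|$. A joint arm $\va$ restricts to a local arm $\va^e$ on each group. Pulling it at time $t$ gives group $e$ a reward $f_t^e(\va^e)$ with mean $\mu^e(\va^e)$. Given the reward distributions, all rewards are independent. We write $\mu(\va)=\sum_e\mu^e(\va^e)$.
\end{definition}

Two agents are \emph{neighbours} in the coordination graph if they share a group. Let $\dist$ be the resulting hop distance, $B(i,r)$ the ball of radius $r$ around agent $i$, and $V(r)=\max_i|B(i,r)|\le m$. The graph is known to all agents.

\begin{definition}
Under a \emph{local policy}, each time step has two parts. First, every agent chooses its action and a message for each neighbour, using what it has observed and received so far. Then, it observes the local arms and rewards of its own groups, and receives the messages of its neighbours. Messages may have any length. Agents may use private and shared randomness that is independent of the rewards and their distributions.
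\end{definition}

\begin{definition}
Let $\va_*$ maximize $\mu$, with ties broken by a fixed order, and let $\Delta(\va)=\mu(\va_*)-\mu(\va)$. The regret is $R(T)=\sum_{t=1}^T\Delta(\va_t)$. The Bayesian regret is $\E[R(T)]$ when the reward distributions are drawn from a known joint prior $Q$.
\end{definition}

Thus, local policies compete with the global optimum. The following quantity will measure their handicap.

\begin{definition}
An \emph{$r$-clustering} assigns to every agent $i$ a leader $c(i)\in B(i,r)$. The followers of one leader form a cluster. A group is \emph{cut} if its agents do not all have the same leader. Let $\cut(r)$ be the least number of groups cut by an $r$-clustering, and let
\begin{equation}
\Lambda(T)\triangleq\sum_{r=0}^{T-1}\cut(r).
\end{equation}
\end{definition}

The function $\cut$ is non-increasing, and $\cut(0)$ counts the groups with at least two agents.

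\section*{Relayed multi-agent Thompson sampling}

The algorithm begins with a \emph{sweep}: a shortest list of joint arms in which every local arm occurs. Let $t_0$ be its length. Suppose agents have at most $k$ actions and groups have at most $d$ agents. Uniformly random joint arms and a union bound give $t_0\le1+k^d\log\tA$. If each agent lies in at most $g$ groups, then also $t_0\le dgk^d$, because greedy colouring divides the groups into at most $dg$ classes of pairwise disjoint groups.

After the sweep, time is divided into epochs $n=0,1,2,\dots$. Epoch $n$ starts at step $t_0+2^n$ and lasts $2^n$ steps. Put $r_n=\lfloor2^{n-2}\rfloor$, and fix an $r_n$-clustering $c_n$ that cuts $\kappa_n=\cut(r_n)$ groups.

\begin{algo}[Relayed MATS]\leavevmode
\begin{enumerate}
\item At every step, each agent forwards all local arms and rewards it knows of.
\item In steps $1,\dots,t_0$, the agents play the sweep.
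\item At the start of step $t_0+2^n-r_n$, each leader of $c_n$ takes the history $\Hh$ of local arms and rewards that have reached it. For each step of epoch $n$, it independently draws \emph{all} local means from $Q(\cdot\mid\Hh)$ and computes their optimal joint arm, with the fixed tie-breaking order.
\item The leader sends each follower that follower's coordinates of these joint arms. They arrive by the start of epoch $n$ and are played in order.
\end{enumerate}
\end{algo}

Here $Q(\cdot\mid\Hh)$ is the conditional distribution given $\Hh$. It is the ordinary posterior. Indeed, by the triangle inequality, whenever $\Hh$ contains an action, it also contains the history from which that action was sampled. The sampling probabilities therefore cancel in Bayes' rule. For independent priors, step 3 is a step of MATS on a partial history.

A leader optimizes over the whole graph, including the parts for which it has no data. This makes all leaders in all epochs aim at the same arm $\va_*$. In particular, if group $e$ is not cut in epoch $n$ and its leader uses history $\Hh$, then
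\begin{equation}\label{eq:match}
P(\va_t^e=\cdot\mid\Hh)=P(\va_*^e=\cdot\mid\Hh)
\end{equation}
at every step $t$ of the epoch. Given $\Hh$, these local arms are independent of each other and of $\mu$.

For $n\ge2$, this history contains the observations of group $e$ from the sweep and from epoch $n-2$. The members of $e$ know them at the start of step $t_0+2^{n-1}$, and $2^{n-1}+r_n=2^n-r_n$.

\section*{Bayesian regret analysis}

\begin{assumption}\label{as:means}
Every local mean lies in $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the reward distributions, every $f_t^e(\va^e)-\mu^e(\va^e)$ is $\sigma$-subgaussian, where $\sigma\ge0$.
\end{assumption}

Dividing the rewards by $\rho$ gives the normalization used in \cite{mats}.

Fix a group $e$ and an epoch $n\ge2$, and write $K=|\A^e|$. For $b\in\A^e$, let $N(b)$ be the number of pulls of $b$ in epoch $n-2$, and let $\nu(b)=\max\{1,N(b)\}$. Let $\hat\mu_n^e(b)$ be the average reward of those pulls, or the first reward of $b$ in the sweep if $N(b)=0$. Define
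\[
Z\triangleq\max_{b\in\A^e}\sqrt{\nu(b)}\,\bigl|\hat\mu_n^e(b)-\mu^e(b)\bigr|.
\]

\begin{lemma}\label{lem:conc}
\emph{(Concentration)} $\E[Z^2]\le2\sigma^2\log(11K)$.
\end{lemma}

\begin{proof}
If $\sigma=0$, then $Z=0$. Otherwise, note that all arms of epoch $n-2$ are chosen before any of its rewards is drawn. Hence the total noise of $b$ in that epoch, divided by $\sqrt{\nu(b)}$, is $\sigma$-subgaussian. So is the noise of its first reward in the sweep. As $Z$ is at most the largest absolute value of these $2K$ variables,
\[
P(Z^2>z)\le\min\{1,\,4K\exp(-z/(2\sigma^2))\}.
\]
Integrating gives $\E[Z^2]\le2\sigma^2(1+\log(4K))$.
\end{proof}

\begin{lemma}\label{lem:uncut}
\emph{(Regret of an uncut group)} If $e$ is cut neither in epoch $n-2$ nor in epoch $n$, then at every step $t$ of epoch $n$,
\[
\E\bigl[\mu^e(\va_*^e)-\mu^e(\va_t^e)\bigr]\le8\sigma\sqrt{2^{-n}K\log(11K)}.
\]
\end{lemma}

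\begin{proof}
A binomial variable $N$ with parameters $u\ge1$ and $p>0$ satisfies
\begin{equation}\label{eq:binom}
\E\Bigl[\frac1{\max\{1,N\}}\Bigr]\le\E\Bigl[\frac2{1+N}\Bigr]=\frac{2(1-(1-p)^{u+1})}{(u+1)p}\le\frac2{up}.
\end{equation}
Let $\Hh'$ be the history used by the leader of $e$ for epoch $n-2$, and let $p(b)=P(\va_*^e=b\mid\Hh')$. Given $\Hh'$, the count $N(b)$ is binomial with parameters $2^{n-2}$ and $p(b)$, and is independent of $\va_*^e$. Therefore,
\begin{equation}\label{eq:cover}
\E\Bigl[\frac1{\nu(\va_*^e)}\Bigr]\stackrel{\eqref{eq:binom}}{\le}\E\Bigl[\sum_{b:\,p(b)>0}p(b)\frac2{2^{n-2}p(b)}\Bigr]\le\frac{8K}{2^n}.
\end{equation}
The functions $\nu$ and $\hat\mu_n^e$ are determined by the history that the leader of $e$ uses for epoch $n$. By \eqref{eq:match}, we have $\E[\hat\mu_n^e(\va_t^e)]=\E[\hat\mu_n^e(\va_*^e)]$, and \eqref{eq:cover} also holds with $\va_t^e$ in place of $\va_*^e$. Using the Cauchy--Schwarz inequality (C),
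\begin{align*}
\E\bigl[\mu^e(\va_*^e)-\mu^e(\va_t^e)\bigr]
&=\E\bigl[(\mu^e-\hat\mu_n^e)(\va_*^e)\bigr]+\E\bigl[(\hat\mu_n^e-\mu^e)(\va_t^e)\bigr]\\
&\le\E\bigl[Z\,\nu(\va_*^e)^{-1/2}\bigr]+\E\bigl[Z\,\nu(\va_t^e)^{-1/2}\bigr]
\stackrel{\text{(C)}}{\le}2\sqrt{\E[Z^2]\,8K/2^n}.
\end{align*}
Lemma~\ref{lem:conc} completes the proof.
\end{proof}

The second part of the next lemma uses the random priorities of \cite{ckr} and the telescoping argument of \cite{frt}.

\begin{lemma}\label{lem:cuts}
\emph{(Cost of the cuts)} On every coordination graph,
\[
\sum_{n:\,2^n\le T}2^n\kappa_n\le8\Lambda(T)
\qquad\text{and}\qquad
\Lambda(T)\le\rho\bigl(1+2\log V(T)\bigr).
\]
\end{lemma}

\begin{proof}
The terms with $n\le2$ sum to at most $7\cut(0)$. For $n\ge3$, monotonicity gives $2^n\kappa_n\le8\sum_{2^{n-3}<r\le2^{n-2}}\cut(r)$. This proves the first inequality.

For the second, order the agents uniformly at random, and let each agent $j$ follow the first agent of $B(j,r)$. Fix a group, a member $i$ and a radius $r\ge1$. Every member $j$ satisfies $B(i,r-1)\subseteq B(j,r)\subseteq B(i,r+1)$. So the group is not cut if the first agent of $B(i,r+1)$ lies in $B(i,r-1)$. It is therefore cut with probability at most
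\[
1-\frac{|B(i,r-1)|}{|B(i,r+1)|}\le\log\frac{|B(i,r+1)|}{|B(i,r-1)|}.
\]
The sum over $1\le r<T$ telescopes to at most $2\log V(T)$. Now sum over the groups and add $\cut(0)\le\rho$.
\end{proof}

\begin{theorem}\label{thm:bayes}
Under Assumptions~\ref{as:means} and~\ref{as:noise}, for every prior and every $T$, relayed MATS has Bayesian regret
\[
\E[R(T)]\le28\sigma\sum_{e=1}^\rho\sqrt{|\A^e|\,T\log(11|\A^e|)}+\rho(t_0+3)+40\Lambda(T).
\]
\end{theorem}

\begin{proof}
The sweep and the first two epochs cost at most $\rho(t_0+3)$. Every epoch that starts by time $T$ has $2^n\le T$. In epoch $n\ge2$, Lemma~\ref{lem:uncut} covers all but $\kappa_n+\kappa_{n-2}$ groups. Each exceptional group loses at most 1 per step. By Lemma~\ref{lem:cuts}, these losses total at most $(1+4)\cdot8\Lambda(T)$. For the other groups, multiply the bound of Lemma~\ref{lem:uncut} by $2^n$ and use $\sum_{2^n\le T}2^{n/2}\le3.5\sqrt T$.
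\end{proof}

\begin{corollary}\label{cor:sparse}
Suppose agents have at most $k\ge2$ actions, groups have at most $d$ agents, and each agent lies in at most $g$ groups. Then
\[
\E[R(T)]\in O\Bigl(\rho\Bigl(\sigma\sqrt{k^dT\log(k^d)}+dgk^d+\log V(T)\Bigr)\Bigr).
\]
\end{corollary}

\begin{proof}
Use $|\A^e|\le k^d$, $t_0\le dgk^d$ and Lemma~\ref{lem:cuts}.
\end{proof}

The size of the system enters the regret per group only through the additive term $\log V(T)\le\log m$. For unit noise, we also recover the bound $O(\rho\sqrt{k^dT\log(\rho k^dT)})$ that \cite[Corollary~1]{mats} gives for centralized MATS, with no restriction on $g$. Indeed, the last two terms of Theorem~\ref{thm:bayes} are $O(k^d\log(\rho k^d))$ per group, the regret per group is at most $T$, and $\min\{T,x\}\le\sqrt{Tx}$.

\section*{Prior-free regret analysis}

The same schedule works without a prior, and then each leader only optimizes over its own cluster. Fix the reward distributions and a parameter $\sigma>0$. Clip the estimates $\hat\mu_n^e$ to $[0,1]$, set $\hat\mu_0^e=\hat\mu_1^e=0$, and put $w_n=\sigma2^{-n/2}$.

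In step 3, the leader now chooses a distribution $p$ on the joint actions of its followers that maximizes
\begin{equation}\label{eq:barrier}
\sum_{e\text{ inside the cluster}}\ \sum_{b\in\A^e}\bigl(p^e(b)\hat\mu_n^e(b)+w_n\log p^e(b)\bigr),
\end{equation}
where $p^e$ is the marginal on group $e$. It draws the actions for the epoch independently from $p$.

Let $p_n$ be the product of these distributions over the clusters. We write $\hat\mu_n(\va)=\sum_e\hat\mu_n^e(\va^e)$, and use $\hat\mu_n(p_n)$ and $\Delta(p_n)$ for averages under $p_n$. Define
\[
W_n(\va)\triangleq\sum_{e\text{ not cut by }c_n}\frac{w_n}{p_n^e(\va^e)}.
\]

\begin{theorem}\label{thm:freq}
Suppose Assumption~\ref{as:means} holds and every local reward has variance at most $\sigma^2$. For a universal constant $C$, this policy satisfies
\[
\E[R(T)]\le C\bigl(\sigma\tA\sqrt T+\rho t_0+\Lambda(T)\bigr).
\]
\end{theorem}

\begin{proof}
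At a maximizer of \eqref{eq:barrier}, all marginals in the objective are positive, and the derivative towards any point mass is non-positive. Sum this inequality over the clusters. Each cut group changes a difference of estimates by at most 1, so for every $\va$,
\begin{equation}\label{eq:opt}
W_n(\va)\le\hat\mu_n(p_n)-\hat\mu_n(\va)+w_n\tA+\kappa_n.
\end{equation}
Next, apply $|z|\le w/(16p)+4pz^2/w$ to the estimation error of each group that is not cut by $c_n$. This gives
\begin{equation}\label{eq:err}
|\hat\mu_{n+2}(\va)-\mu(\va)|\le W_n(\va)/16+X_n+\kappa_n,
\end{equation}
where
\[
X_n\triangleq\frac4{w_n}\sum_{e\text{ not cut by }c_n}\ \sum_{b\in\A^e}p_n^e(b)\bigl(\hat\mu_{n+2}^e(b)-\mu^e(b)\bigr)^2.
\]
Each summand has expectation at most $3\sigma^22^{-n}$. The case where $b$ is pulled in epoch $n$ contributes at most $2\sigma^22^{-n}$, by \eqref{eq:binom}. The other case contributes at most $\sigma^22^{-n}$: condition on $p_n$ and the sweep, and use $p(1-p)^u\le1/u$. Hence $\E[X_n]\le12w_n\tA$.

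Define $Y_0=Y_1=2\rho+\sigma\tA$ and $Y_{n+2}=Y_n/8+2X_n+3\kappa_n+w_n\tA$. We claim that
\begin{equation}\label{eq:ind}
\Delta(p_n)/2+W_n(\va)\le2\Delta(\va)+Y_n\qquad\text{for all }\va.
\end{equation}
For $n\le1$, this follows from \eqref{eq:opt}. If it holds for $n$, then the right side of \eqref{eq:err} is at most $\Delta(\va)/8+Y_n/16+X_n+\kappa_n$. Use this for both estimates in \eqref{eq:opt} at epoch $n+2$. Since $\kappa_{n+2}\le\kappa_n$ and $w_{n+2}\le w_n$, we get
\[
W_{n+2}(\va)\le\tfrac98\Delta(\va)-\tfrac78\Delta(p_{n+2})+Y_{n+2},
\]
which proves the claim.

Taking $\va=\va_*$ in \eqref{eq:ind} gives $\E[R(T)]\le\rho t_0+2S$, where $S=\sum_{2^n\le T}2^n\E[Y_n]$. The recursion yields
\[
S\le3(2\rho+\sigma\tA)+\frac S2+4\sum_{n:\,2^n\le T}2^n\bigl(25w_n\tA+3\kappa_n\bigr).
\]
Rearranging and applying Lemma~\ref{lem:cuts} finishes the proof.
\end{proof}

Only variances are used, so the theorem also covers Poisson rewards, as in the Poisson 0101-Chain of \cite{mats}. For noiseless rewards, one can run the policy with $\sigma=1/(\tA\sqrt T)$.

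\section*{Lower bound}

A local policy need not form clusters. It could use voting, averaging or max-plus messages \cite{maxplus}. We show that good clusterings can nevertheless be extracted from any policy with low regret.

Let $k=2^L$ for an integer $L\ge1$, and define
\[
\phi(\varepsilon)\triangleq\varepsilon\sqrt{\frac{\log(k/\varepsilon)}{\log k}},\qquad\phi(0)=0.
\]
On $[0,1]$, this function is increasing and concave, and $\phi(\varepsilon)\ge\varepsilon$.

\begin{lemma}\label{lem:leaders}
\emph{(From agreement to leaders)} Let $y_1,\dots,y_M$ be independent uniform signs. For each $i$ in a finite set, let $s_i$ be a function of $(y_l)_{l\in S_i}$ that is uniformly distributed on a common alphabet of size $k$. Then there are jointly distributed random indices $\ell_i\in S_i$ such that, for all $i$ and $j$,
\[
P(\ell_i\ne\ell_j)\le20\,\phi\bigl(P(s_i\ne s_j)\bigr).
\]
\end{lemma}

\begin{proof}
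Fix $i$. For a letter $a$, the martingale $q_l(a)=P(s_i=a\mid y_1,\dots,y_l)$ starts at $1/k$ and ends at the indicator of $s_i=a$. Write
\[
q_l(a)=q_{l-1}(a)\bigl(1+\beta_l(a)y_l\bigr),
\]
where $\beta_l(a)\in[-1,1]$ depends only on $y_1,\dots,y_{l-1}$. We set $\beta_l(a)=0$ if $q_{l-1}(a)=0$. Note that $\beta_l(a)=0$ for $l\notin S_i$.

A \emph{trial} draws $y$ and independent uniform variables $U_1,\dots,U_M$ in $[0,1]$, all shared between the $i$. In a trial, $i$ \emph{nominates} the first $l$ with $U_l<\beta_l(s_i)^2/L$, if there is one. We repeat independent trials and let $\ell_i$ be the first nominee of $i$.

\emph{Step 1: $i$ nominates with probability at least $1/2$.} Condition on $s_i=a$ and drop $a$ from the notation. By Bayes' rule, $y_l$ now has mean $\beta_l$ given the earlier signs. Since $(1+z)^{1/L}\le1+z/L$, the factor
\[
(1+\beta_ly_l)^{1/L}(1-\beta_l^2/L)
\]
has conditional mean at most $(1+\beta_l^2/L)(1-\beta_l^2/L)\le1$. So the product of these factors has mean at most 1. But $\prod_l(1+\beta_ly_l)^{1/L}=k^{1/L}=2$. Hence the probability of no nomination, which is the mean of $\prod_l(1-\beta_l^2/L)$, is at most $1/2$.

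\emph{Step 2: a trial rarely separates $i$ and $j$.} We return to the unconditioned distribution. Let $\varepsilon=P(s_i\ne s_j)$, and use primes for the quantities of $j$. For a fixed letter $a$, put
\[
h_l=\max\{\beta_l^2,\beta_l'^2\}/L,\qquad\theta_l=\prod_{u<l}(1-h_u).
\]
These depend only on $y_1,\dots,y_{l-1}$, and $\sum_l\theta_lh_l\le1$ by telescoping. Given a $y$ with $s_i=s_j=a$, the outcomes of the trial for $i$ and $j$ differ with probability $\sum_l\theta_l|\beta_l^2-\beta_l'^2|/L$. Conditioning the $l$-th term on the earlier signs, we see that the outcomes differ with probability at most $\varepsilon+\sum_aF_a$, where
\[
F_a=\E\Bigl[\sum_l\theta_l\min\{q_{l-1},q'_{l-1}\}\,|\beta_l^2-\beta_l'^2|/L\Bigr].
\]

Let $D_l=q_l-q'_l$. Then $D_0=0$ and $D_l-D_{l-1}=\delta_ly_l$, with $\delta_l=q_{l-1}\beta_l-q'_{l-1}\beta'_l$. We have $q_{l-1}(\beta_l-\beta'_l)=\delta_l-D_{l-1}\beta'_l$ and $|\beta_l|,|\beta'_l|\le\sqrt{Lh_l}$. Therefore,
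\begin{equation}\label{eq:two}
F_a\le\frac2{\sqrt L}\E\Bigl[\sum_l\theta_l\sqrt{h_l}\,|\delta_l|\Bigr]+2\E\Bigl[\sum_l\theta_lh_l|D_{l-1}|\Bigr].
\end{equation}
The variable $|D_M|$ is the indicator of the event $\mathcal E_a$ that exactly one of $s_i,s_j$ equals $a$. Its probabilities $\varepsilon_a=P(\mathcal E_a)$ sum to $2\varepsilon$. Letters with $\varepsilon_a=0$ have $F_a=0$ and are omitted below.

Since $|D_{l-1}|\le\E[|D_M|\mid y_1,\dots,y_{l-1}]$, the second expectation in \eqref{eq:two} is at most $\E[|D_M|\sum_l\theta_lh_l]\le\varepsilon_a$.

By orthogonality of martingale increments, the first expectation equals $\E[D_MJ]$, where
\[
J=\sum_l\theta_l\sqrt{h_l}\,\sgn(\delta_l)\,y_l.
\]
The coefficients of $J$ are predictable, and their squares always sum to at most 1. So $\E[\exp(\lambda J)]\le\exp(\lambda^2/2)$ for all real $\lambda$. By Jensen's inequality, for $\lambda>0$,
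\[
\exp\bigl(\lambda\E[|J|\mid\mathcal E_a]\bigr)\le2\exp(\lambda^2/2)/\varepsilon_a.
\]
Optimizing $\lambda$ gives $\E[D_MJ]\le\varepsilon_a\sqrt{2\log(2/\varepsilon_a)}$.

We sum over the letters and apply Jensen's inequality with weights $\varepsilon_a/(2\varepsilon)$:
\[
\varepsilon+\sum_aF_a\le5\varepsilon+4\varepsilon\sqrt{2\log(k/\varepsilon)/L}\le10\phi(\varepsilon).
\]

\emph{Step 3: repeated trials.} Consider the first trial in which $i$ or $j$ nominates. If their outcomes agree in that trial, then $\ell_i=\ell_j$. By Steps 1 and 2, the outcomes differ with probability at most $10\phi(\varepsilon)/(1/2)$.
\end{proof}

We apply the lemma to the following \emph{planted prior}. Each agent has action set $\mathbb F_2^L$ and a hidden label $x_i\in\mathbb F_2^L$, drawn independently and uniformly. Rewards are noiseless. Group $e$ receives 1 if $a_i+x_i$ is the same for all its members, and 0 otherwise. A coordinator has no regret after the sweep.

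\begin{theorem}\label{thm:lower}
Consider any coordination graph whose groups have between 2 and $d$ agents. Under the planted prior, every local policy satisfies, for every $T$,
\[
\E[R(T)]\ge\frac{\Lambda(T)}{40\,d\,\gamma},
\qquad\text{where}\quad
\gamma\triangleq\sqrt{1+\frac{\log(20d\rho T/\Lambda(T))}{\log k}}\le\sqrt{1+\frac{\log(20dT)}{\log k}}.
\]
\end{theorem}

\begin{proof}
By conditioning on its randomness, we may assume that the policy is deterministic. At the start of step $t$, the knowledge of agent $i$ is a function of the labels in $B(i,t-1)$. This is clear for $t=1$. During step $t$, the agent only learns functions of its neighbours' knowledge, its own knowledge and the labels in $B(i,1)$, so the claim follows by induction.

Fix $t$, and let $s_i=a_{t,i}+x_i$. This is a function of the label bits in $B(i,t-1)$. Adding the same vector to all labels preserves their distribution and all reward functions. It therefore preserves all actions, and adds that vector to $s_i$. Hence $s_i$ is uniform.

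Apply Lemma~\ref{lem:leaders}, and let $i$ follow the agent whose label contains bit $\ell_i$. This is a random $(t-1)$-clustering. Let $\varepsilon_{e,t}$ be the probability that the $s_i$ are not all equal on group $e$. Comparing one member of each group with the others gives
\[
\cut(t-1)\le20d\sum_e\phi(\varepsilon_{e,t}).
\]
The joint arm $(x_i)_i$ earns 1 in every group, so $\E[R(T)]=\sum_{e,t}\varepsilon_{e,t}$. Put $\eta=\Lambda(T)/(20d\rho T)$. Summing over $t$ and using concavity,
\[
\eta\le\phi\bigl(\E[R(T)]/(\rho T)\bigr).
\]
On the other hand, $\gamma^2=\log(k/\eta)/\log k$ and $\log_2(2\gamma)\le2\gamma^2$, so
\[
\phi\Bigl(\frac\eta{2\gamma}\Bigr)=\frac\eta{2\gamma}\sqrt{\gamma^2+\frac{\log(2\gamma)}{\log k}}\le\frac{\sqrt3}2\eta<\eta.
\]
As $\phi$ is increasing, $\E[R(T)]\ge\rho T\eta/(2\gamma)$. The bound on $\gamma$ follows from $\Lambda(T)\ge\cut(0)=\rho$.
\end{proof}

Fix a graph and give every agent $k=2^L$ actions. Let $R^*(T)$ be the minimax expected regret of local policies over all reward distributions that satisfy Assumptions~\ref{as:means} and~\ref{as:noise}.

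\begin{corollary}\label{cor:minimax}
Suppose groups have between 2 and $d$ agents, and each agent lies in at most $g$ groups.
\begin{enumerate}
\item[(a)] With positive constants $c,C$ that depend only on $k,d,g$,
\[
c\Bigl(\rho\min\{T,\sigma\sqrt T\}+\frac{\Lambda(T)}\gamma\Bigr)\le R^*(T)\le C\Bigl(\rho\min\{T,\sigma\sqrt T\}+\Lambda(T)\Bigr).
\]
For $\sigma=1$, the two sides differ by a factor $O(\sqrt{\log\log m})$, uniformly in $T$.
\item[(b)] If $\sigma=0$, all groups have exactly $d$ agents, and $k\ge T^\alpha$ for some $\alpha>0$, then
\[
R^*(T)=\Theta\bigl(\rho\min\{T,k^d\}+\Lambda(T)\bigr),
\]
with constants that depend only on $d,g,\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:freq}, together with $t_0\le dgk^d$, $\Lambda(T)\ge\rho$ and $R(T)\le\rho T$. Theorem~\ref{thm:lower} gives the second term of each lower bound, and $\gamma$ is bounded in (b).

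For the first terms, choose at least $\rho/(dg)$ pairwise disjoint groups. Place an independent bandit on each, and give all other groups reward zero. In (a), use a two-armed Gaussian bandit controlled by one member, with gap $\min\{1,\sigma/\sqrt T\}$ and a uniformly random best arm. Its Bayesian regret is $\Omega(\min\{T,\sigma\sqrt T\})$ by the standard two-point bound \cite[Chapter~15]{ls}. In (b), give one uniformly random local arm reward 1 and the others 0. That arm is pulled at step $t$ with probability at most $t/k^d$, so the regret is $\Omega(\min\{T,k^d\})$.

Finally, let $\sigma=1$. If $\Lambda(T)\le\rho\sqrt T$, the bounds in (a) agree up to a constant. Otherwise, $\rho T/\Lambda(T)<\sqrt T<\Lambda(T)/\rho\le1+2\log m$, so $\gamma=O(\sqrt{\log\log m})$.
\end{proof}

The factor $\gamma$ comes from Lemma~\ref{lem:leaders}. For two actions, that lemma is optimal apart from the constant 20.

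\begin{proposition}\label{prop:sharp}
Let $k=2$ and $M\ge2$. There are functions $s_i$ as in Lemma~\ref{lem:leaders} such that any random indices $\ell_i\in S_i$ satisfy $P(\ell_i\ne\ell_j)\ge\phi(2^{1-M})$ for some pair with $P(s_i\ne s_j)=2^{1-M}$.
\end{proposition}

\begin{proof}
The $2^{M-1}$ hyperplanes $\langle z,y\rangle=0$, with $y\in\{\pm1\}^M$, divide the positive orthant into cells. For each cell, take the function $y\mapsto\sgn\langle z,y\rangle$ with $z$ in the cell, and let its set $S_i$ consist of the coordinates it depends on. These functions are odd, and hence uniform. Functions of adjacent cells differ on one pair $\pm y$, which has probability $2^{1-M}$.

Let $\eta$ be the largest value of $P(\ell_i\ne\ell_j)$ over adjacent cells. Let $\Phi(z)\in\mathbb R^M$ be the distribution of the index chosen by the cell of $z$. Inside each cell, the vector field $\exp(-\|z\|_1)\Phi(z)$ has divergence $-\exp(-\|z\|_1)$, whose total integral is $-1$. If a cell has a facet in $\{z_l=0\}$, then its function ignores $y_l$, so $\Phi_l=0$ there. Thus no flux leaves the orthant. Across the hyperplane of $y$, the quantity $\langle\Phi,y\rangle$ jumps by at most $2\eta$. The divergence theorem, summed over the cells, gives
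\[
1\le2\eta\sum_{\{y,-y\}}p_y(0),
\]
where $p_y$ is the density of $\langle z,y\rangle$ for independent standard exponential coordinates $z_l$. The average of $p_y$ over $y$ is the density of a sum of $M$ independent Laplace variables. Its value at zero is
\[
\frac1{2\pi}\int_{\mathbb R}\frac{du}{(1+u^2)^M}\le\frac1{2\pi}\int_{\mathbb R}\frac{du}{1+Mu^2}=\frac1{2\sqrt M}.
\]
Hence $\eta\ge2^{1-M}\sqrt M=\phi(2^{1-M})$.
\end{proof}

\section*{Application to chains, grids, expanders and trees}

We now let the groups be the edges of an ordinary graph. The chain is the graph of the 0101 benchmarks in \cite{mauce,mats}, and the square grid is an idealized wind farm layout. A grid below has equal sides and fixed dimension. An expander has bounded degree, and every set of $u\le m/2$ agents has at least $hu$ outgoing edges, for a fixed $h>0$.

\begin{corollary}\label{cor:examples}
With two actions per agent, for all $\sigma\ge0$ and $T\ge1$,
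\[
R^*(T)=\Theta\bigl(\rho\min\{T,\sigma\sqrt T\}+\rho\,\psi\bigr),
\]
where the price $\psi$ per group is as follows.
\begin{center}\normalfont
\begin{tabular}{ll}
\toprule
Graph & $\psi$\\
\midrule
Chain or grid & $\log(1+\min\{T,m\})$\\
Expander & $\min\{T,\log m\}$\\
Complete binary tree & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:minimax}(a), it suffices to show that $\Lambda(T)=O(\rho\psi)$ and that the planted prior forces regret $\Omega(\rho\psi)$.

\emph{Chains and grids.} Balls grow polynomially, so Lemma~\ref{lem:cuts} gives the upper bound. For the lower bound, take the variables $s_i$ of step $t$ from the proof of Theorem~\ref{thm:lower}. At the two ends of a straight segment of $2t-1$ edges, they depend on disjoint sets of labels. They therefore differ with probability $1/2$, and then some edge of the segment earns 0. Let each side of the grid have $n$ agents. For $t\le n/2$, there are at least $\rho/(4t)$ edge-disjoint segments of this length. So step $t$ costs at least $\rho/(8t)$, and we sum over $t\le\min\{T,n/2\}$.

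\emph{Expanders.} We have $\Lambda(T)\le\rho\min\{T,1+2\log m\}$. For a small constant $c>0$ and $r\le c\log m$, every cluster has at most $m/2$ agents. Hence $\cut(r)\ge hm/2=\Omega(\rho)$. Apply Theorem~\ref{thm:lower} at horizon $\min\{T,1+\lfloor c\log m\rfloor\}$, where $\gamma=O(1)$. Regret does not decrease with the horizon.

\emph{Complete binary trees.} Let agents of height at most $r$ follow their ancestor of height $r$, or the root if the tree is lower than that. Let the others follow themselves. This cuts at most $2^{-r}m$ edges, so $\Lambda(T)\le2m$. Under the planted prior, the first step already costs $\rho/2$.
\end{proof}

The planted prior is correlated, whereas MATS is normally run with independent priors on the local arms. The logarithm is needed in that case too.

\begin{corollary}\label{cor:product}
For every odd $m\ge3$, there is a MAMAB with $m$ binary agents, groups of at most three agents, noiseless rewards and independent priors on the local means, on which every local policy has Bayesian regret $\Omega(\rho\log(1+\min\{T,m\}))$, while a coordinator achieves $O(\rho)$.
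\end{corollary}

\begin{proof}
Take agents $1,\dots,n$ with independent uniform labels $x_i\in\mathbb F_2$, and agents $v_1,\dots,v_{n-1}$. Group $\{i,i+1,v_i\}$ earns 1 if its actions sum to zero modulo 2, and 0 otherwise. Group $\{v_i\}$ earns $1/2$ for action 0, and $(x_i+x_{i+1})\bmod2$ for action 1. These last means are independent fair bits, and all other means are constant.

All groups can attain their maxima simultaneously. If $s_i\ne s_{i+1}$, then one of the two groups containing $v_i$ loses at least $1/2$. As before, $s_i$ is uniform and depends only on labels within distance $t-1$, so the argument for chains applies. A coordinator only needs a sweep of constant length.
\end{proof}

\section*{Discussion}

Neither the diameter nor the induced width predicts the price of local communication. Chains and complete binary trees are equally easy for variable elimination, but only chains pay $\log m$. Expanders and complete binary trees both have logarithmic diameter, but only expanders pay $\log m$.

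The timing of the loss also differs. An expander pays everything in its first $O(\log m)$ steps, during which its regret is linear. A chain pays about $1/t$ per group at step $t$, which is smaller than the cost of learning at any fixed noise level once $t$ is large. Hence, on a noisy grid-shaped wind farm of any size, removing the coordinator changes the minimax regret only by a constant factor.

Our results concern the speed of information, and do not limit message size or computation. A leader in relayed MATS solves the same global maximization as MATS. Optimal clusterings may also be hard to find. For the logarithmic bound in expectation, it suffices to use the best of the random clusterings from Lemma~\ref{lem:cuts} with radius at most $r_n$.

One gap remains. For a fixed number of actions on a general graph, we do not know whether the factor $\gamma$ in Corollary~\ref{cor:minimax}(a) can be removed. Proposition~\ref{prop:sharp} shows that this cannot be done by improving Lemma~\ref{lem:leaders} alone.

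\section*{Related work}

MAUCE \cite{mauce}, MATS \cite{mats} and $\epsilon$-MATS \cite{jin} select each joint arm using current statistics of all groups. Work on bandits with network interference also assumes a central learner \cite{agarwal,jamshidi}. In particular, Jamshidi et al.\ obtain a statistical term of the form in Theorem~\ref{thm:bayes}, up to logarithms, and show that it is nearly optimal for bounded degree. The closest decentralized method is HEIST \cite{stranders}. It has guarantees on acyclic graphs, but completes its message passing before each pull. We are not aware of an earlier regret bound for general coordination graphs in which messages advance one hop per pull.

That communication model is common in cooperative bandits \cite{cesa,martinez}, where Bar-On and Mansour \cite{baron} also let agents follow nearby centres. There, the agents face copies of one bandit and do not affect each other's rewards. Networked reinforcement learning allows interactions, but relies on exponential decay of influence to justify local policies \cite{qu}.

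Low-diameter decompositions \cite{linial} are a standard tool for distributed optimization with known inputs. For packing and covering problems, the worst-case number of rounds for accuracy $\varepsilon$ is about $\varepsilon^{-1}\log m$ \cite{chang}. Our bounds hold graph by graph, add up the loss over all radii, and include the cost of learning. Lemma~\ref{lem:uncut} builds on the probability matching argument of Russo and Van Roy \cite{russo}. The proof of Theorem~\ref{thm:freq} adapts the epoch-based induction used for contextual bandits in \cite{monster,falcon} to changing clusters.

The closest work to Lemma~\ref{lem:leaders} concerns pure coordination games on networks. Hutchcroft, Rospuskova and Tamuz \cite{hrt} show that local, unbiased choices with disagreement $\varepsilon$ yield a clustering that cuts an $O(\sqrt\varepsilon)$ fraction of the edges. Peretz and Kraizberg \cite{peretz} improve this to $O(\varepsilon\log(1/\varepsilon))$ for binary choices. The idea of selecting leaders according to their influence is due to these works, and coupling by repeated trials follows Kleinberg and Tardos \cite{kt}. Our martingale rule gives $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for two actions, and $O(\varepsilon)$ once $k$ is a positive power of $1/\varepsilon$.

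\section*{Conclusions}

We studied multi-agent bandits in which agents only communicate with their neighbours, once per pull. Relayed MATS keeps the $\sqrt T$ learning rate of MATS and adds a term proportional to $\Lambda(T)$, which is $O(\log m)$ per group on every coordination graph. For groups of bounded size, every local policy must pay this term up to the factor $\gamma$, which is constant when agents have $T^{\Omega(1)}$ actions. On chains, grids, expanders and complete binary trees, the upper and lower bounds already match for two actions.

\end{document}
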